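\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}

\title{Optimal Linear Secure Partial Repair in Reed--Solomon Coded Wireless Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a wireless caching network whose nodes store several stripes, each encoded by the same $(n,k)$ Reed--Solomon code over $GF(q)$. Some packets are lost. The nodes restore them exactly by broadcasting $GF(q)$-linear combinations of what remains, and an eavesdropper listens to this one repair. Gerami, Xiao, Salimi and Skoglund proposed a striped code for a special homogeneous loss pattern and left general patterns open. For every repairable loss pattern, we determine the minimum traffic of such linear repair when packets may be split into symbols, and with it the strong secrecy capacity. The converse shows that every linear scheme can be replaced, at no extra cost, by one that makes public some combinations of the stripes with polynomial coefficients. An optimal scheme can be found in deterministic polynomial time. When no node suffers more than a $1/(n-k)$ share of the losses, the optimum is at most $2-1/(n-k)$ times the cut-set bound, and this factor is sharp. Finally, we give patterns with one loss per node for which constant coefficients reveal the whole cache, while coefficients of degree one keep almost half of it secret.
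\end{abstract}

\section{Introduction}
A wireless caching network spreads a file over $n$ nodes, with $t$ packets per node, so that any $k$ nodes hold $M=kt$ independent packets. A node may lose only some of its packets. In \emph{partial repair}~\cite{letter}, the nodes broadcast to each other until the losses are made good, and each uses its surviving packets as side information. The repair is exact if the lost packets themselves are restored, and functional if they are only replaced by equally useful ones. The minimum traffic of functional repair is a cut-set value $\Gamma_{\min}$.

Gerami, Xiao, Salimi and Skoglund~\cite{source} added an eavesdropper who hears the broadcasts, and gave $M-\Gamma_{\min}$ as the strong secrecy capacity. For exact repair they proposed a code with $n=2k$ and $t=k$. It treats the pattern in which all systematic nodes lose one common packet position and all parity nodes lose another. They left low-complexity codes for general, heterogeneous losses as future work.

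The codes in~\cite{source} are simple because they are \emph{striped}: the $j$th packets of the nodes form a codeword of a scalar MDS code, which is the same for all $j$. Repair makes public some combinations of the stripes with constant coefficients. We ask how far linear repair of striped storage can be taken when the loss pattern is arbitrary. We answer this for the standard component code, the Reed--Solomon (RS) code.

An example shows what is new. Let $q=11$, $n=8$, $k=5$ and $t=4$, so that $M=20$. The node at $\alpha\in\{\pm1,\dots,\pm4\}$ stores $f_1(\alpha),\dots,f_4(\alpha)$, where $\deg f_j<5$. Suppose that the nodes $\pm j$ lose their $j$th packet. Repairing the stripes separately reveals all $20$ packets, and combining them with constant coefficients turns out to be no better. Put $c_j=j^2$ and consider instead
\begin{equation}\label{eq:example}
\begin{gathered}
\phi_1=\sum_j f_j,\qquad \phi_2=\sum_j c_j^2f_j,\\
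\phi_3=\sum_j(c_j+c_j^3x)f_j .
\end{gathered}
\end{equation}
Each node broadcasts two independent combinations of $\phi_1(\alpha),\phi_2(\alpha),\phi_3(\alpha)$ in which its lost packet cancels. These $16$ packets determine the $5+5+6$ coefficients of $\phi_1,\phi_2,\phi_3$. Each node then reads its lost packet from $\phi_1$, and four packets of information stay hidden. The cut-set value is $40/3$, but no linear scheme sends fewer than $16$ packets, however finely the packets are split. Section~\ref{sec:cosets} proves these statements.

\subsection{Our Contributions}
As in~\cite{source}, repair is linear over the field of the code, and the eavesdropper hears one repair. We allow packets to be split into symbols. Write $r=n-k$.

Our main result (Theorem~\ref{thm:main}) holds for every RS code and every repairable loss pattern. It states that the minimum traffic is
\[
\Gamma^*=\min_{0\le\delta\le r-1}(k+\delta)\max_{L\ne0}\frac{w(L)}{h_L(\delta)} .
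\]
Here $L$ runs over the subspaces of the syndrome space. The number $w(L)$ measures how much of the loss has its syndromes in $L$, and $h_L$ interpolates the ranks of Hankel matrices formed from $L$. An optimal scheme is computable in polynomial time. The strong secrecy capacity is $M-\Gamma^*$, and a single precoder attains the worst-case value over any given set of patterns (Theorem~\ref{thm:secrecy}).

We then compare $\Gamma^*$ with $\Gamma_{\min}$. Suppose that no node suffers more than a $1/r$ share of the losses. Then the ratio is at most $2-1/r$, this is sharp, and we characterize when it equals one. The ratio can exceed one even for the parameters of~\cite{source}. For $n=6$ and $k=t=3$ we give an RS code and a pattern with one loss per node whose capacity is $3/2$, whereas $M-\Gamma_{\min}=3$.

\subsection{Related Works}
Cut-set bounds for repair go back to Dimakis \emph{et al.}~\cite{dimakis}. For whole-node failures they are met by specially designed array codes, e.g.~\cite{yebarg}. Partial repair with wiretapped links was studied in~\cite{ciss}. Mital \emph{et al.}~\cite{mital} found the storage--bandwidth tradeoff of functional broadcast repair of partial failures.

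For $k=1$ our problem is cooperative data exchange. There Courtade and Wesel~\cite{cw} showed that the cut-set bounds are tight, treated random losses, and obtained the secret-key capacity following~\cite{cn}. For $k\ge2$ we know of no earlier determination of the optimal exact linear repair of a striped code for all patterns.

Guruswami and Wootters~\cite{gw} repair a single RS codeword by maps that are linear over a subfield, and~\cite{side} adds side information. Con and Tamo~\cite{ct} use nonlinear maps. Such schemes lie outside our model, and our converse does not apply to them.

Several tools are borrowed. We describe repair by dual codewords as in~\cite{gw}. Multiplying stored RS codewords by low-degree polynomials is familiar from private information retrieval~\cite{pir}. The converse uses Forney's reduced polynomial bases~\cite{forney}, and a concavity property known from the theory of binary forms~\cite{iarrobino}. The construction uses non-commutative rank~\cite{fr,iqs}, and the precoder follows Silva and Kschischang~\cite{sk,skweak}. Sums like $w(L)$ define subspace designs~\cite{gk}. Our condition for constant coefficients is an independence condition in a tensor code, of the kind studied in~\cite{bgm}.

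\subsection{Organization}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:capacity} derives the optimal traffic and the secrecy capacity. Section~\ref{sec:codes} gives explicit schemes and evaluates the formula, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}
Let $F=GF(q)$, $1\le k<n\le q$ and $r=n-k$. Let $\alpha_1,\dots,\alpha_n\in F$ be distinct, and let $\Pol_m$ be the space of polynomials over $F$ of degree less than $m$. We use the standard duality of RS codes. With $\omega_i=\prod_{i'\ne i}(\alpha_i-\alpha_{i'})^{-1}$,
\begin{equation}\label{eq:dual}
\sum_i\omega_i\,p(\alpha_i)=0\quad\text{for all }p\in\Pol_{n-1},
\end{equation}
and the parity checks of the $(n,k)$ RS code are exactly the vectors $(\omega_ip(\alpha_i))_i$ with $p\in\Pol_r$.

A packet consists of $N$ symbols of $F$, where $N$ is ours to choose. Stripe $j\in[t]$ consists of $N$ polynomials in $\Pol_k$, and the $j$th packet of node $i$ lists their values at $\alpha_i$. We write $f$ for the vector of all $tN$ polynomials. It is uniformly distributed, so any $k$ nodes hold $M=kt$ independent packets. Entropy is measured in packets.

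A \emph{pattern} is a list $G=(G_1,\dots,G_t)$, where $G_j\subseteq[n]$ is the set of nodes that lose packet $j$. Since the stripes are independent, repair is possible exactly when all $|G_j|\le r$, and we assume this. Node $i$ loses $e_i$ packets. We put $e_{\max}=\max_ie_i$ and $E=\sum_ie_i$, and ignore the trivial case $E=0$.

\begin{mydef}[Linear Repair]
In a linear scheme for $G$, each node broadcasts $F$-linear combinations of its surviving symbols. Each lost symbol must be an $F$-linear combination of the broadcasts and the surviving symbols of its own node. The cost is the number of broadcast symbols divided by $N$. The least cost is $\Gamma_N(G)$, and $\Gamma^*(G)=\inf_N\Gamma_N(G)$.
\end{mydef}

Adding earlier broadcasts into a later one gains nothing, because every node can subtract them. A broadcast that depends linearly on the others can be dropped. Splitting packets is the same as repeating stripes: if $G^N$ lists each $G_j$ $N$ times, then $\Gamma_N(G)=\Gamma_1(G^N)/N$.

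\begin{mydef}[Strong and Weak Security]
Let $\mathcal G$ be a nonempty set of patterns. Fix $N$ and a file $\mathcal S$ that is a function of $f$. For each $G\in\mathcal G$ fix a linear scheme, with broadcasts $Y_G$. The file is strongly secure if it is independent of $Y_G$ for each $G\in\mathcal G$. The capacity $C_{ss}(\mathcal G)$ is the supremum of $H(\mathcal S)$ over all strongly secure choices. A file of $M$ independent uniform packets is weakly secure if each of its packets is independent of each $Y_G$.
\end{mydef}

Our benchmark is the following.

\begin{thm}[from~\cite{letter}, as restated in~\cite{source}]
Let node $i$ broadcast $\gamma_i$ packets. Functional partial repair is possible if and only if $\sum_{i\notin\mathcal D}\gamma_i\ge\sum_{i\in\mathcal D}e_i$ for every set $\mathcal D$ of $k$ nodes.
\end{thm}

Let $\Gamma_{\min}$ be the least $\sum_i\gamma_i$ over nonnegative real solutions. Averaging over $\mathcal D$ gives
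\begin{equation}\label{eq:cut}
kE/r\le\Gamma_{\min}\le\Gamma^*.
\end{equation}
Call $G$ \emph{balanced} if $e_{\max}\le E/r$. Then $\gamma_i=E/r-e_i$ is a solution, so $\Gamma_{\min}=kE/r$. Homogeneous patterns, in which all $e_i$ are equal, are balanced.

We also need a result on spaces of matrices. For a linear space $\mathcal A$ of maps $V\to V'$ and a subspace $U\subseteq V$, write $\mathcal A(U)=\sum_{A\in\mathcal A}AU$.

\begin{thm}[from~\cite{iqs}, Theorem 1.5 and Corollary 1.7]\label{thm:iqs}
Over any finite field, a deterministic polynomial-time algorithm takes a basis of $\mathcal A$ and returns one of the following:
\begin{itemize}
\item a subspace $U$ with $\dim\mathcal A(U)<\dim U$;
\item a polynomially bounded $\nu$ and an injective map in $\mathcal A\otimes F^{\nu\times\nu}$.
\end{itemize}
\end{thm}

The statement in~\cite{iqs} has $\dim V=\dim V'$, and the general case follows from it. If $\dim V>\dim V'$, take $U=V$. If $\dim V<\dim V'$, pad $V$ with a summand on which the maps are arbitrary. A subspace not contained in $V$ then has image $V'$, so it does not shrink.

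\section{Secure Caching Capacity}\label{sec:capacity}
We first put linear schemes into a normal form. We then optimize over this form and deduce the secrecy capacity.

\subsection{A Normal Form for Linear Repair}
In this subsection $N=1$. The general case is obtained by passing to $G^N$. Let $X_i\subseteq F^t$ be the space of vectors that vanish at the positions lost by node $i$. Then $X_i^\perp$ consists of the vectors supported on those positions. For $b\in F[x]^t$ put $b|_G=(b_j(\alpha_i))_{j\in[t],\,i\in G_j}\in F^E$.

\begin{mydef}[Mixing Family]
A mixing family for $G$, with degrees $d_1,\dots,d_\rho\in\{0,\dots,r-1\}$, is a list of vectors $g_a\in\Pol_{d_a+1}^t$ for which the map
\[
\Psi_g:\bigoplus_{a=1}^\rho\Pol_{r-d_a}\to F^E,\qquad (p_a)\mapsto\Big(\sum_ap_ag_a\Big)\Big|_G
\]
is onto. Its weight is $\sum_a(k+d_a)$.
\end{mydef}

\begin{lem}\label{lem:scheme}
A mixing family yields a linear scheme whose cost is at most its weight. The broadcasts of this scheme determine the polynomials $\phi_a=\langle g_a,f\rangle\in\Pol_{k+d_a}$.
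\end{lem}
\begin{IEEEproof}
Let $A_i$ be the matrix with rows $g_a(\alpha_i)$, so that $\phi(\alpha_i)=A_if(\alpha_i)$. From its surviving symbols, node $i$ can compute the class of $\phi(\alpha_i)$ modulo $A_iX_i^\perp$. It broadcasts the coordinates of this class, omitting those that depend linearly on earlier broadcasts. All broadcasts are linear functions of $\phi$, so at most $\sum_a(k+d_a)$ are made.

Suppose that all broadcasts are zero. Then $\phi(\alpha_i)=A_i\zeta_i$ for some $\zeta_i\in X_i^\perp$. Take any such choice of the $\zeta_i$, and any $b=\sum_ap_ag_a$ with $p_a\in\Pol_{r-d_a}$. Since $p_a\phi_a\in\Pol_{n-1}$, (\ref{eq:dual}) gives
\[
\sum_i\omega_i\langle b(\alpha_i),\zeta_i\rangle=\sum_a\sum_i\omega_i\,p_a(\alpha_i)\phi_a(\alpha_i)=0 .
\]
As $b|_G$ is arbitrary, every $\zeta_i$ is zero. Hence $\phi$ vanishes at all $n$ points, and $\phi=0$.

If the surviving symbols of node $i$ are also zero, we may choose $\zeta_i=f(\alpha_i)$. Its lost symbols are therefore zero. By linearity, node $i$ can decode.
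\end{IEEEproof}

The next lemma says that no other linear scheme does better.

\begin{lem}\label{lem:normal}
If a linear scheme for $G$ has cost $\Gamma$, then $G$ has a mixing family of weight at most $\Gamma$.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: parity checks.} Let $Z_i\subseteq X_i$ be spanned by the coefficient vectors that node $i$ broadcasts. Decoding the lost symbol $f_j(\alpha_i)$ is an identity
\[
f_j(\alpha_i)=\langle\chi,f(\alpha_i)\rangle+\sum_{i'}\langle z_{i'},f(\alpha_{i'})\rangle,
\]
valid for all $f$, with $\chi\in X_i$ and $z_{i'}\in Z_{i'}$. In each stripe this is a parity check. So there is $b^{ij}\in\Pol_r^t$ such that $b^{ij}(\alpha_{i'})\in Z_{i'}$ for $i'\neq i$, and $b^{ij}(\alpha_i)$ is the $j$th unit vector modulo $X_i$.

The vectors $b^{ij}|_G$ are the unit vectors of $F^E$. Thus the span $B$ of the $b^{ij}$ has dimension $E$, and $B|_G=F^E$. Put $B(\alpha_i)=\{b(\alpha_i):b\in B\}$ and $u_i=\dim B(\alpha_i)$. Then $u_i\le\dim Z_i+e_i$, so
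\begin{equation}\label{eq:ui}
\sum_iu_i\le\Gamma+E .
\end{equation}

\emph{Step 2: a reduced list.} The degree of a nonzero vector in $F[x]^t$ is the largest degree of an entry. Its leading vector is the coefficient of that power of $x$. A list $g_1,\dots,g_\rho$ is \emph{reduced} if its leading vectors are independent. In that case top terms cannot cancel, so
\[
\deg\sum_ap_ag_a=\max_a(\deg p_a+\deg g_a).
\]
Consequently, if a reduced list generates an $F[x]$-module that contains $B$, then
\begin{equation}\label{eq:contain}
B\subseteq\sum_a\Pol_{r-\deg g_a}\,g_a .
\end{equation}

Start from a basis of $B$. While the leading vectors satisfy a linear relation, take a member of largest degree in that relation. Cancel its top term with monomial multiples of the other members, and delete it if it becomes zero. This process ends with a reduced list $g_1,\dots,g_\rho$ that generates the same module as $B$ and has degrees $d'_a\le r-1$. The vectors $g_a(\alpha_i)$ span $B(\alpha_i)$, and (\ref{eq:contain}) gives
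\begin{equation}\label{eq:degrees}
\sum_ad'_a\le\rho r-E .
\end{equation}

\emph{Step 3: dividing out.} Suppose that $\sum_a\beta_ag_a(\alpha_i)=0$ for some $i$ and some nonzero $\beta\in F^\rho$. Among the members with $\beta_a\ne0$, replace one of largest degree by
\[
\Big(\sum_a\beta_ag_a\Big)\Big/(x-\alpha_i).
\]
The new leading vector is a nonzero multiple of the old one plus a combination of the other leading vectors. So the list stays reduced. The module grows, and the sum of the degrees falls by exactly one. The rank of the values at $\alpha_i$ rises by at most one, and the ranks at the other $\alpha_{i'}$ do not change.

Repeat this until the values have rank $\rho$ at every $\alpha_i$. The process stops because degrees are nonnegative, and it takes at least $\sum_i(\rho-u_i)$ steps. By (\ref{eq:ui}) and (\ref{eq:degrees}), the final degrees $d_a$ satisfy
\[
\sum_ad_a\le\rho r-E-n\rho+\sum_iu_i\le\Gamma-k\rho .
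\]
By (\ref{eq:contain}) and $B|_G=F^E$, the final list is a mixing family.
\end{IEEEproof}

\subsection{Minimum Repair Traffic}
We now move to the syndrome space $F^r$. Let $v_i=(1,\alpha_i,\dots,\alpha_i^{r-1})$. Any $r$ of these vectors are independent. For $A\subseteq[n]$ let $H_A$ be the span of $\{v_i:i\in A\}$. For a subspace $L\subseteq F^r$ put
\[
w(L)=\sum_{j=1}^t\dim(L\cap H_{G_j}).
\]
For $0\le s\le d\le r$, let $W_{d,s}:F^r\to F^{r-d}$ send $(\sigma_0,\dots,\sigma_{r-1})$ to the window $(\sigma_s,\dots,\sigma_{s+r-d-1})$. Define
\[
\partial_dL=\sum_{s=0}^dW_{d,s}L,\qquad h_L(d)=\dim\partial_dL,
\]
and extend $h_L$ to $[0,r]$ by linear interpolation. Thus $h_L(0)=\dim L$ and $h_L(r)=0$. If $L\ne0$, then $h_L\ge1$ on $[0,r-1]$. We shall show that $\Gamma^*(G)$ equals
\begin{equation}\label{eq:formula}
\Phi(G)=\min_{0\le\delta\le r-1}(k+\delta)\max_{L\ne0}\frac{w(L)}{h_L(\delta)} .
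\end{equation}

Write the $j$th entry of $g_a$ as $\sum_sg_{ajs}x^s$. Identify $\zeta\in F^E$ with the list of syndromes $\sigma^{(j)}=\sum_{i\in G_j}\zeta_{ij}v_i\in H_{G_j}$. We have $W_{d,s}v_i=\alpha_i^s(1,\dots,\alpha_i^{r-d-1})$. So, in monomial bases, the transpose of $\Psi_g$ is
\begin{equation}\label{eq:T}
\begin{gathered}
T_g:\bigoplus_jH_{G_j}\to\bigoplus_aF^{r-d_a},\\
(\sigma^{(j)})_j\mapsto\Big(\sum_{j,s}g_{ajs}W_{d_a,s}\sigma^{(j)}\Big)_a .
\end{gathered}
\end{equation}
Hence $g$ is a mixing family if and only if $T_g$ is injective.

\subsubsection{Lower Bound}
We begin with the concavity of $h_L$.

\begin{lem}\label{lem:concave}
The function $h_L$ is concave on $[0,r]$.
\end{lem}
\begin{IEEEproof}
Pair $F^m$ with $\Pol_m$ through coefficients. The annihilator of $\partial_dL$ is $K_d=\{p: p,xp,\dots,x^dp\in L^\perp\}$. For $d\le r-2$, both $K_{d+1}$ and $xK_{d+1}$ lie in $K_d$, and their intersection is $xK_{d+2}$. Hence $2\dim K_{d+1}\le\dim K_d+\dim K_{d+2}$. Since $h_L(d)=r-d-\dim K_d$, the claim follows.
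\end{IEEEproof}

\begin{lem}\label{lem:lower}
For every $N$ we have $\Gamma_N(G)\ge\Phi(G)$.
\end{lem}
\begin{IEEEproof}
Take any mixing family for $G^N$. The direct sum of the spaces $L\cap H_{G_j}$ over the stripes of $G^N$ has dimension $Nw(L)$. The map $T_g$ sends it injectively into $\bigoplus_a\partial_{d_a}L$. Therefore
\begin{equation}\label{eq:hall}
Nw(L)\le\sum_{a=1}^\rho h_L(d_a).
\end{equation}
Let $\delta$ be the mean of the $d_a$. By Lemma~\ref{lem:concave}, the right side is at most $\rho h_L(\delta)$. So the weight $\rho(k+\delta)$ is at least $N\Phi(G)$. Now apply Lemma~\ref{lem:normal} to $G^N$.
\end{IEEEproof}

\subsubsection{Achievable Bound}
Once packets may be split, conditions of the form (\ref{eq:hall}) are also sufficient.

\begin{lem}\label{lem:achieve}
Let $0\le d\le r-1$, $Q\ge1$ and $y,z\ge0$ be integers, with $z=0$ if $d=r-1$. Suppose that
\begin{equation}\label{eq:lp}
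y\,h_L(d)+z\,h_L(d+1)\ge Q\,w(L)\quad\text{for all }L .
\end{equation}
Then for some $\nu$,
\[
\Gamma_{Q\nu}(G)\le\big(y(k+d)+z(k+d+1)\big)/Q .
\]
\end{lem}
\begin{IEEEproof}
Take the pattern $G^Q$. Prescribe $y$ degrees equal to $d$ and $z$ degrees equal to $d+1$. As the coefficients $g_{ajs}$ vary, the maps (\ref{eq:T}) form a linear space $\mathcal A$. It is spanned by the maps that apply one window $W_{d_a,s}$ from one summand of the domain to one summand of the target.

Let $U$ be a subspace of the domain. Let $L\subseteq F^r$ be the sum of its projections to all the summands. Then $\dim U\le Qw(L)$ and $\mathcal A(U)=\bigoplus_a\partial_{d_a}L$. By (\ref{eq:lp}), $\dim\mathcal A(U)\ge\dim U$.

Theorem~\ref{thm:iqs} therefore gives an injective map in $\mathcal A\otimes F^{\nu\times\nu}$. That space is spanned by the same window maps between $\nu$ copies of all the summands. So it is exactly the space of maps $T_g$ for $G^{Q\nu}$ with $\nu y$ degrees $d$ and $\nu z$ degrees $d+1$. We obtain a mixing family, and Lemma~\ref{lem:scheme} gives the scheme.
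\end{IEEEproof}

Lemmata~\ref{lem:lower} and~\ref{lem:achieve} give the main result.

\begin{thm}\label{thm:main}
For every striped RS code and every pattern $G$, the minimum cost of exact linear partial repair is $\Gamma^*(G)=\Phi(G)$. It is attained at a packet length $N$ polynomial in $n$ and $t$. An optimal scheme can be computed deterministically in time polynomial in $n$, $t$ and $\log q$.
\end{thm}
\begin{IEEEproof}
Let $\delta$ attain the minimum in (\ref{eq:formula}), let $u$ be the corresponding maximum, and put $d=\lfloor\delta\rfloor$. Consider minimizing $y(k+d)+z(k+d+1)$ over real $y,z\ge0$, subject to (\ref{eq:lp}) with $Q=1$. The point $u\cdot(d+1-\delta,\ \delta-d)$ is feasible and has value $\Phi(G)$.

Take an optimal vertex. If $d=r-1$, it has $z=0$, because $h_L(r)=0$. The vertex solves two integer equations whose coefficients of $y$ and $z$ lie in $[0,r]$. So its coordinates have a common denominator $Q\le r^2$. Multiplying by $Q$ and applying Lemma~\ref{lem:achieve} gives a scheme of cost at most $\Phi(G)$. By Lemma~\ref{lem:lower} this is optimal.

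Taking $\delta=0$ shows that $\Phi(G)\le kt$, so the scaled vertex has $y+z\le Qt$. There are thus polynomially many candidates $(d,Q,y,z)$. Run the algorithm of Theorem~\ref{thm:iqs} on the space $\mathcal A$ of each, and keep the cheapest candidate for which it returns an injective map.
\end{IEEEproof}

\subsection{Strong and Weak Secrecy}
Put $\bar\Gamma=\max_{G\in\mathcal G}\Gamma^*(G)$, and note that $\bar\Gamma\le M$.

\subsubsection{Upper Bound}
Every independent broadcast uses up secrecy.

\begin{lem}\label{lem:secupper}
If a function $\mathcal S$ of $f$ is independent of the broadcasts $Y_G$ of a linear scheme, then $H(\mathcal S)\le M-\Gamma^*(G)$.
\end{lem}
\begin{IEEEproof}
A basis of the broadcasts is itself a scheme, so $H(Y_G)\ge\Gamma^*(G)$. Moreover, $H(\mathcal S)=H(\mathcal S|Y_G)\le H(f|Y_G)=M-H(Y_G)$.
\end{IEEEproof}

\subsubsection{Achievable Bound}
We precode with a linearized polynomial, as in~\cite{sk,skweak}.

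\begin{lem}\label{lem:seclower}
A file of $M-\bar\Gamma$ packets can be made strongly secure. If $\bar\Gamma\le M-1$, a file of $M$ packets can be made weakly secure.
\end{lem}
\begin{IEEEproof}
The set $\mathcal G$ is finite. Taking a common multiple, we find a packet length $N_0$ at which every $G\in\mathcal G$ has an optimal scheme. Put $\Delta=MN_0$, $\kappa=\bar\Gamma N_0$ and $N=N_0\Delta$. View a packet as $N_0$ elements of $GF(q^\Delta)$, and apply the schemes to these elements.

Then $f$ has $\Delta$ coefficients in $GF(q^\Delta)$. Let them be the values of $\Lambda(x)=\sum_{s=0}^{\Delta-1}\xi_sx^{q^s}$ on a basis of $GF(q^\Delta)$ over $F$. This is a bijection between $\xi$ and $f$, so $\xi$ is uniform. Since $\Lambda$ is $F$-linear, $Y_G$ lists its values at no more than $\kappa$ points $\theta_\ell$, which are independent over $F$.

Let $I$ be any $\kappa$ cyclically consecutive indices modulo $\Delta$. The matrix $(\theta_\ell^{q^s})_{\ell,\,s\in I}$ is a Moore matrix of independent elements, so it has full row rank. Hence $Y_G$ is uniform given $(\xi_s)_{s\notin I}$, and is independent of those coefficients.

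For strong security take $\mathcal S=(\xi_s)_{s\ge\kappa}$. For weak security let the packets of the file be the $M$ blocks of $N_0$ consecutive coefficients. If $\kappa\le\Delta-N_0$, each block is disjoint from some such $I$.
\end{IEEEproof}

We combine Lemmata~\ref{lem:secupper} and~\ref{lem:seclower}, applying the former also to a single packet of the file.

\begin{thm}\label{thm:secrecy}
For a striped RS code under exact linear repair,
\[
C_{ss}(\mathcal G)=M-\max_{G\in\mathcal G}\Phi(G).
\]
A file of $M$ packets can be made weakly secure if and only if $\max_{G\in\mathcal G}\Phi(G)\le M-1$.
\end{thm}

\section{Secure Caching Codes for Exact Repair}\label{sec:codes}
By Theorem~\ref{thm:secrecy}, each bound on $\Gamma^*$ below is also a bound on the secrecy capacity. Put
\[
\lambda=\max\{e_{\max},E/r\},\qquad \mu=\max_{L\ne0}\frac{w(L)}{\dim L}.
\]
For $L=H_{\{i\}}$ we have $w(L)\ge e_i$, and $h_L=1$ on $[0,r-1]$. For $L=F^r$ we have $w(L)=E$ and $h_L(\delta)=r-\delta$. So Theorem~\ref{thm:main} gives, for RS codes,
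\begin{equation}\label{eq:simple}
k\lambda\le\Gamma^*\le k\mu .
\end{equation}

\subsection{An Explicit Scheme for Scattered Losses}
The following scheme needs no splitting. By (\ref{eq:simple}) it is nearly optimal, up to rounding, when each stripe loses few packets compared with $k$ and $r$.

\begin{pro}
Let $m=\max_j|G_j|$. For a striped RS code,
\[
\Gamma_1(G)\le(k+m-1)\max\Big\{e_{\max},\Big\lceil\frac{E}{r-m+1}\Big\rceil\Big\}.
\]
\end{pro}
\begin{IEEEproof}
Let $\rho$ be the maximum on the right. List the lost packets node by node, and color them cyclically with $\rho$ colors. Each color appears at most once per node, and at most $r-m+1$ times in all.

Choose the $j$th entry of $g_a$ in $\Pol_m$ by interpolation. For $i\in G_j$, its value at $\alpha_i$ is $1$ if the lost packet $(i,j)$ has color $a$, and $0$ otherwise. With all $d_a=m-1$, the map $\Psi_g$ is a direct sum of evaluations of $\Pol_{r-m+1}$, each at no more than $r-m+1$ distinct points. It is onto, so Lemma~\ref{lem:scheme} applies.
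\end{IEEEproof}

\subsection{Distance from the Cut-Set Bound}
We use the name \emph{constant mixing} for the scheme of Lemma~\ref{lem:scheme} with all degrees zero. It works for every linear MDS component code, and the next theorem has this generality. There $v_1,\dots,v_n$ are the columns of a parity-check matrix, and $H_A$, $w$ and $\mu$ are defined from them.

\begin{thm}\label{thm:mds}
Let the stripes use any linear $(n,k)$ MDS code.
\begin{enumerate}
\item Some linear scheme has cost at most $k\mu$, and $\mu\le(2-1/r)\lambda$.
\item Some linear scheme has cost $kE/r$ if and only if $\mu=E/r$.
\item Let $G_1,G_2,\dots$ be i.i.d.\ sets of size at most $r$, with a law invariant under permutations of the nodes. As $t\to\infty$ with the code fixed, $k\mu/t$ and $\Gamma_{\min}/t$ both tend almost surely to $k\,\mathbb E|G_1|/r$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Replace $\Pol_k$ by the component code and $\Pol_r$ by its dual. Set $\omega_i=1$, and read evaluation at $\alpha_i$ as taking the $i$th coordinate. Step~1 of Lemma~\ref{lem:normal} uses only duality. In degree zero, Lemma~\ref{lem:scheme}, inequality (\ref{eq:hall}) and Lemma~\ref{lem:achieve} use only duality and the independence of any $r$ of the $v_i$. All of these therefore remain valid.

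1) Lemma~\ref{lem:achieve} with $d=z=0$ and $y/Q=\mu$ gives the scheme. To bound $\mu$, fix $L$ and put $\eta(A)=\dim(L\cap H_A)$. If $|A\cup A'|\le r$, then $H_A\cap H_{A'}=H_{A\cap A'}$, and so
\[
\eta(A)+\eta(A')\le\eta(A\cup A')+\eta(A\cap A').
\]
Whenever two sets of the pattern are not nested and their union has size at most $r$, replace them by their union and intersection. This preserves every $e_i$ and does not decrease $w(L)$. It increases $\sum_j|G_j|^2$, so the process stops. Let $\tau$ be the number of nonempty sets at the end. Then $w(L)\le\tau\dim L$, and it remains to bound $\tau$.

Let $A$ be a smallest nonempty set, of size $a$. If $2a\ge r+1$, then
\[
\tau\le\frac Ea\le\frac{2r\lambda}{r+1}\le\Big(2-\frac1r\Big)\lambda .
\]
Otherwise, let $\tau_0\le e_{\max}\le\lambda$ count the sets that contain $A$. Every other nonempty set is not nested with $A$, so it has size at least $r+1-a$. Thus $a\tau_0+(r+1-a)(\tau-\tau_0)\le E\le r\lambda$, which gives
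\begin{align*}
\tau&\le\frac{r+(r+1-2a)}{r+1-a}\,\lambda\\
&=\Big(2-\frac1{r+1-a}\Big)\lambda\le\Big(2-\frac1r\Big)\lambda .
\end{align*}

2) Sufficiency follows from part 1 and (\ref{eq:cut}). For necessity, pass to $G^N$, so that we may assume $N=1$. By (\ref{eq:ui}), $\sum_iu_i\le nE/r$. For each set $R$ of $r$ nodes, the map $B\to\bigoplus_{i\in R}B(\alpha_i)$ is injective, so $\sum_{i\in R}u_i\ge E$. Averaging over $R$ forces equality for every $R$. All these maps are therefore bijective.

Given $i\ne i'$, choose $R$ containing $i$ but not $i'$. By the MDS property, there is $\beta\ne0$ such that $b(\alpha_{i'})=\beta b(\alpha_i)$ whenever $b$ vanishes on $R\setminus\{i\}$. Bijectivity now gives $B(\alpha_i)\subseteq B(\alpha_{i'})$. So all the $B(\alpha_i)$ equal one space of dimension $E/r$. Every $b\in B$ is a combination of a basis of this space, with dual codewords as coefficients. That basis is thus a mixing family of degree zero, and (\ref{eq:hall}) gives $\mu\le E/r$. The choice $L=F^r$ gives $\mu\ge E/r$.

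3) We may draw $G_1$ by choosing its size, then a uniform $r$-set $R$, and then a uniform subset of $R$ of that size. Write $L$ in the basis $(v_i)_{i\in R}$, and take an information set $I\subseteq R$ of $L$. Then $|I|=\dim L$ and $\eta(G_1)\le|G_1\cap I|$. So
\[
\mathbb E\,\eta(G_1)\le\dim L\cdot\mathbb E|G_1|/r .
\]
There are finitely many $L$. The strong law of large numbers and $kE/r\le\Gamma_{\min}\le k\mu$ finish the proof.
\end{IEEEproof}

\begin{col}
For striped RS codes and balanced patterns, $\Gamma^*\le(2-1/r)\Gamma_{\min}$, and $\Gamma^*=\Gamma_{\min}$ if and only if $\mu=E/r$. For every RS code, some balanced pattern with $t=2r-1$ attains the factor $2-1/r$. That pattern has $C_{ss}=0$, although $M-\Gamma_{\min}=k(r-1)$.
\end{col}
\begin{IEEEproof}
The first sentence follows from Theorems~\ref{thm:main} and~\ref{thm:mds}. For the rest, take $r$ stripes with $G_j=\{1\}$, and $r-1$ stripes with $|G_j|=r$ and $1\notin G_j$. Then $E=r^2$ and $e_{\max}=r$, so $\Gamma_{\min}=kr$. Every $H_{G_j}$ contains $v_1$, so $w(H_{\{1\}})=t$. By (\ref{eq:formula}), $\Gamma^*=kt=M$.
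\end{IEEEproof}

\subsection{Homogeneous Losses That Need Polynomial Mixing}\label{sec:cosets}
Let $m\ge2$ divide $q-1$, let $t\ge3$, and let $c_1,\dots,c_t$ be distinct nonzero $m$th powers in $F$. Take the RS code on the $n=mt$ roots of the polynomials $x^m-c_j$, with $r=2m-1$. Let $G_j$ be the set of nodes at the roots of $x^m-c_j$. Every node then loses exactly one packet.

\begin{thm}\label{thm:cosets}
For this code and pattern, constant mixing reveals all of $f$, at every packet length. The optimal linear scheme has
\begin{align*}
\Gamma^*&=\frac{t\big((m+1)k+m-1\big)}{2m},\\
C_{ss}&=\frac M2\Big(1-\frac1m\Big)\Big(1-\frac1k\Big).
\end{align*}
\end{thm}
\begin{IEEEproof}
The space $H_{G_j}$ consists of the $\sigma$ with $\sigma_{s+m}=c_j\sigma_s$ for $0\le s\le m-2$. Any two of these spaces meet exactly in the line $L_0$ spanned by the unit vector at position $m-1$. Hence $w(L_0)=t$. Also $h_{L_0}(\delta)\le1+\delta$ and $h_{L_0}(m-1)=m$.

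A degree-zero family for $G^N$ remains a mixing family when dependent members are removed. By (\ref{eq:hall}) for $L_0$, it therefore spans $F^{tN}$. So $\phi$ determines $f$, and Lemma~\ref{lem:scheme} gives the first claim.

For the lower bound, fix $\delta$ and let $u$ be the maximum in (\ref{eq:formula}). The spaces $L_0$ and $F^r$ give $u(1+\delta)\ge t$ and $u(r-\delta)\ge mt$. With $\beta=(k-1)/(2m)$ we have
\[
k+\delta=(1+\beta)(1+\delta)+\beta(r-\delta).
\]
Thus $(k+\delta)u\ge(1+\beta)t+\beta mt$, which is the stated value.

For achievability we use Lemma~\ref{lem:achieve} with $d=0$, $Q=2m$, $y=2t$ and $z=(m-1)t$. Let $\ell=\dim L$ and $\epsilon=\dim(L\cap L_0)$. Any two terms of $w(L)$ sum to at most $\ell+\epsilon$, so $w(L)\le t(\ell+\epsilon)/2$. It suffices to show that
\begin{equation}\label{eq:check}
2\ell+(m-1)h_L(1)\ge m(\ell+\epsilon).
\end{equation}
\begin{itemize}
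\item If $\ell=r$, both sides equal $2m^2$.
\item If $\ell<r$, concavity gives $h_L(1)\ge\ell(1-1/r)>\ell-1$, so $h_L(1)\ge\ell$. This proves (\ref{eq:check}) when $\epsilon=0$ or $\ell\ge m$.
\item If $\epsilon=1$ and $\ell<m$, then $h_L(m-1)=m>h_L(0)$. Concavity gives $h_L(1)\ge\ell+1$, and (\ref{eq:check}) follows from $\ell\ge1$.
\end{itemize}
The value of $C_{ss}$ follows from Theorem~\ref{thm:secrecy}.
\end{IEEEproof}

Since $k\ge m+1$, the secret fraction tends to $1/2$ as $m$ grows. For $q=7$, $m=2$ and $t=3$ we get $n=6$ and $k=3$, which are parameters considered in~\cite{source}. Here $\Gamma^*=15/2$ and $C_{ss}=3/2$, while $\Gamma_{\min}=6$.

The example of the introduction has $m=2$ and $t=4$, so $\Gamma^*=16$. To check that (\ref{eq:example}) comes from a mixing family, reduce the $j$th entries modulo $x^2-c_j$. Record the constant and linear coefficients as a pair of vectors in $F^4$. Write $c=(c_j)_j$ and take powers entrywise. The image of $\Psi_g$ is spanned by
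\begin{gather*}
(1,0),\ (0,1),\ (c,0),\quad (c^2,0),\ (0,c^2),\ (c^3,0),\\
(c,c^3),\ (c^4,c).
\end{gather*}
These span $F^8$, because $1,c,c^2,c^3$ is a basis of $F^4$.

\section{Conclusion}\label{sec:end}
We determined the traffic and the secrecy capacity of exact linear partial repair of striped RS codes, for every repairable loss pattern. Mixing the stripes with polynomial coefficients is always optimal, and two consecutive degrees suffice once packets may be split. Our converse covers schemes that are linear over the field of the code. We have not determined how much subfield-linear or nonlinear repair can save. For other MDS component codes, Theorem~\ref{thm:mds} decides when a balanced pattern meets the cut-set bound, but the exact optimum remains open.

\end{document}
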